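\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[numbers]{natbib}
\usepackage[a4paper, total={6.5in, 8.5in}]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage{algorithm, algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Optimal Rates for Convex Optimization with an Interpolation-based Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection layers let a learning system satisfy convex constraints on its outputs. Interpolating towards a strictly feasible point gives such a layer for the price of one evaluation of the constraint. Akrour, Atamna and Peters proved that $K$ descent steps through this layer reach an error of $RL(1+\kappa)/\sqrt K$ on an $L$-Lipschitz linear objective, where $R$ bounds the distance to an optimum and $\kappa$ is a condition number of the constraint. We show that $\kappa$ can be removed from the leading term. With the same projection, and for arbitrary Lipschitz convex objectives that may change at every step, our algorithm has average error
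$(1+\varepsilon)RL/\sqrt K+\OO\big(RL\,d\ln(1+\kappa/\sqrt d)/(\varepsilon K)\big)$
in dimension $d$. This improves both terms of the best previous bound, $\widetilde\OO\big(RL(\sqrt{d/K}+\kappa d/K)\big)$, at a comparable cost per step. We also sharpen the dimension-free bound, and prove a lower bound which determines the optimal rate up to a universal constant for all $K$, $\kappa$ and $d\ge2$.
\end{abstract}

\section{Introduction}
Convex constraints can be imposed on a neural network by ending it with a layer that projects onto the admissible set \citep{amos2017,agrawal2019}. A Euclidean projection requires solving a convex program at each forward pass, which has motivated layers that instead move their input along a ray towards a fixed interior point \citep{akrour2020,schneider2026}. The interpolation-based projection of Akrour, Atamna and Peters \citep{akrour2020} is particularly cheap, since a single value of the constraint function determines how far to move.

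The main theorem of \citep{akrour2020} states that gradient descent through this projection, on a linear objective, produces feasible points whose average error after $K$ steps is at most $RL(1+\kappa)/\sqrt K$. Here $L$ and $H$ are the Lipschitz constants of the objective and of the constraint $h$, $R$ bounds the distance from the interior point $x_0$ to an optimum, and $\kappa=HR/|h(x_0)|$. This guarantee has two limitations. The objective met by a layer during training is neither linear nor fixed, as it changes with each mini-batch. Moreover, the bound exceeds that of projected gradient descent by the factor $1+\kappa$, which is large when the admissible set is thin or $x_0$ is close to its boundary.

We address both limitations, allowing any sequence of Lipschitz convex objectives. We first show that a small change to the update of \citep{akrour2020} replaces $1+\kappa$ with $\max(1,\kappa)$. Our main result is then an algorithm with the same projection and the same single query to $h$ per step, whose average error is at most
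\[
\frac{(1+\varepsilon)RL}{\sqrt K}+\frac{91\,RL\,d}{\varepsilon K}\ln\Big(1+\frac{\kappa}{\sqrt d}\Big)
\]
for any chosen $\varepsilon\in(0,1]$. The first term is essentially the rate obtained with exact Euclidean projections. The constraint appears only in the second term, inside a logarithm. For fixed $\varepsilon$, a step costs $\OO(d^2\ln(2+\kappa))$ operations on average. Finally, we prove that no method with one constraint query per step does better, up to a universal constant, than the best of these two bounds and the trivial bound $RL$. These statements concern the error averaged over all steps, which is the quantity controlled in \citep{akrour2020}. When the objective is fixed and only the best point matters, cutting-plane methods already converge linearly \citep{vaidya1996}. We recover such a rate in Sec.~\ref{sec:ext} and do not claim to improve on it.

Projections along rays have a longer history. The radial methods of Renegar \citep{renegar2016} and Grimmer \citep{grimmer2018} treat a fixed convex objective using a line search. For changing objectives, the gauge projections of Mhammedi \citep{mhammedi2022} and the separation-based method of Garber and Kretzu \citep{garber2022} have average error $\OO(\kappa/\sqrt K)$, in units where $RL=1$ and with $\kappa$ the ratio of the outer to the inner radius of the set. Hutchinson and Alizadeh \citep{hutchinson2025} obtain a $1/\sqrt K$ rate under a more restrictive feedback, again with a constant that grows with the conditioning. The closest result to ours, and the strongest we know of, is that of Mhammedi \citep{mhammedi2024}: error $\widetilde\OO(\sqrt{d/K}+\kappa d/K)$, with logarithmically many separation queries and $\widetilde\OO(d^2)$ amortized operations per step. We remove the factor $\sqrt d$ from its first term and make its second term logarithmic in $\kappa$. Sec.~\ref{sec:ext} shows that this improvement also holds in the separation model, with one query per step.

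Our algorithm draws on recent work on the cutting-plane game behind online inverse optimization, where every observed vector separates the iterate from a hidden point. Building on the variable metric approach of Sakaue et al.\ \citep{sakaue2025}, Cai et al.\ \citep{cai2026} bound the total loss in this game by $\OO(d)$. The optimal $\OO(\sqrt d)$ is due to Sakaue \citep{sakaue2026}, and to Gupta et al.\ \citep{gupta2026} in polynomial time. We claim no novelty for two devices that we attribute to this line of work: normalizing rank-one updates by the current metric, and withdrawing them once the iterate has moved on. For a fixed objective, those results give a total error of order $(1+\kappa)\sqrt d$. Two things are added here. We accommodate the gradients of changing objectives, which are not valid cuts, at a cost independent of $d$ and $\kappa$. We also cap the effect of each cut, which the interpolation makes affordable, and this yields the logarithmic dependence on $\kappa$.

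\section{Preliminaries}
\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm and $t_+=\max(t,0)$. A convex function $h:\RR^d\to\RR$ defines the admissible set $\Cset=\{x: h(x)\le0\}$, and a point $x_0$ with $h(x_0)<0$ is given. The program of interest is
\begin{equation}
\min_{x\in\RR^d}\ \frac1K\sum_{k=0}^{K-1}f_k(x)\qquad\text{s.t.}\quad h(x)\le0,
\tag{P}
\end{equation}
where the convex functions $f_k:\RR^d\to\RR$ are disclosed one at a time. No differentiability is assumed.

\begin{definition}
\label{def:method}
A \emph{feasible method} proceeds in rounds $k=0,\dots,K-1$. In round $k$ it queries one point of $\RR^d$, where it is told the value of $h$ and a subgradient of the oracle's choice. It then outputs a point $y_k\in\Cset$, after which it learns $f_k$. Its \emph{average error} against $u\in\Cset$ is
\[
\Err_K(u)=\frac1K\sum_{k=0}^{K-1}\big(f_k(y_k)-f_k(u)\big).
\]
\end{definition}

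The quantity $K\Err_K(u)$ is the regret of online convex optimization. If every $f_k$ equals $f$, then $\bar y=\frac1K\sum_ky_k$ is feasible and $f(\bar y)-f(u)\le\Err_K(u)$ by Jensen's inequality. For linear $f$ this is an equality, and we are in the setting of \citep{akrour2020}. If the $f_k$ are independent with mean $f$, the inequality holds in expectation.

The benchmark is Projected Gradient Descent (PGD), which has access to the Euclidean projection onto $\Cset$. For $L$-Lipschitz objectives and $\norm{u-x_0}\le R$ it guarantees $\Err_K(u)\le RL/\sqrt K$ \citep{zinkevich2003}. No deterministic method improves on this when $d\ge2$, even without constraints. An adversary can choose linear objectives whose gradient $s_k$ has norm $L$, is orthogonal to $\sum_{i<k}s_i$, and satisfies $s_k^T(y_k-x_0)\ge0$ \citep{abernethy2008}.

\section{Interpolation-based projection and variable metric descent}
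\label{sec:alg}
After a translation and a rescaling of $h$, we take $x_0=0$ and $h(0)=-1$. The projection of \citep{akrour2020} then reads
\[
g(x)=\eta_x x,\qquad \eta_x=\frac1{1+h(x)_+}.
\]
Its values lie in $\Cset$, because $h(g(x))\le\eta_xh(x)-(1-\eta_x)\le0$. The next proposition gives two ways of transferring the error from the projected point to the unprojected one.

\begin{proposition}
\label{prop:transfer}
Let $x,s\in\RR^d$, $a\in\partial h(x)$, $y=g(x)$ and $u\in\Cset$. Set $v=s$ if $h(x)\le0$, and $v=s+(-s^Ty)_+\,a$ otherwise. Then
\begin{enumerate}[label=(\roman*)]
\item $s^T(y-u)\le\eta_xs^T(x-u)+(1-\eta_x)\norm s\norm u$, and $a^T(x-u)\ge1-\eta_x$ whenever $\eta_x<1$;
\item $s^T(y-u)\le v^T(x-u)$, and $\norm v\le\norm s\max(1,\norm a\norm y)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Everything is immediate if $h(x)\le0$, so let $h(x)>0$. Part (i) follows from $y-u=\eta_x(x-u)-(1-\eta_x)u$ and from
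\[
a^T(x-u)\ge h(x)-h(u)\ge h(x)\ge1-\eta_x.
\]
For (ii), put $\mu=(-s^Ty)_+$. As $x=(1+h(x))y$,
\[
v^T(x-u)\ge s^T(y-u)+h(x)\,(s^Ty+\mu)\ge s^T(y-u).
\]
It remains to bound $\norm v$ when $\mu>0$. The subgradient inequality at $0$ gives $a^Tx\ge1+h(x)$, so $\lambda:=a^Ty\ge1$. Let $e=y/\norm y$ and write $s=-pe+s_\perp$ and $\norm y a=\lambda e+a_\perp$, with $s_\perp$ and $a_\perp$ orthogonal to $e$. Then $\mu=p\norm y$ and $v=s_\perp+p\big((\lambda-1)e+a_\perp\big)$. By the triangle and Cauchy--Schwarz inequalities,
\[
\norm v^2\le\big(\norm{s_\perp}^2+p^2\big)\big(1+(\lambda-1)^2+\norm{a_\perp}^2\big)
\le\norm s^2\big(\lambda^2+\norm{a_\perp}^2\big)=\norm s^2\norm a^2\norm y^2.\qedhere
\]
\end{proof}

Both of our methods query $h$ at an iterate $x_k$, receive $a_k\in\partial h(x_k)$, output $y_k=g(x_k)$, and use one subgradient $s_k\in\partial f_k(y_k)$. We describe them in units where $R=L=1$, so that $h$ is $\kappa$-Lipschitz. The first method forms the vector $v_k$ of Prop.~\ref{prop:transfer} from $(x_k,s_k,a_k)$ and sets
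\begin{equation}
x_{k+1}=\frac{x_k-\alpha v_k}{\max(1,\norm{x_k-\alpha v_k})},\qquad \alpha=\frac1{\max(1,\kappa)\sqrt K}.
\label{eq:simple}
\end{equation}
Apart from the step-size, it differs from the update of \citep{akrour2020} by a rescaling into the unit ball and by the positive part in $v_k$. The latter was used for gauge projections in \citep{mhammedi2022}.

The update in Eq.~\eqref{eq:simple} forgets each constraint gradient after one step, so the objectives can push it across the same part of the boundary again and again. Our second method remembers a set $\St$ of past rounds, which we call \emph{cuts}, and slows down in their directions through the metric
\[
A=\frac1\beta I+\sum_{i\in\St}w_ia_ia_i^T .
\]
Each cut $i$ has a weight $w_i>0$ and a length $z_i>0$. To \emph{slide against} a vector $v$ means to move the current point $x$ according to $\dot x=-A^{-1}v$, with the following rule. As soon as a cut $i\in\St$ satisfies
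\begin{equation}
a_i^T(x_i-x)=(1+2/\varepsilon)\,z_i,
\label{eq:expire}
\end{equation}
it \emph{expires}: it leaves $\St$ for good, and the motion continues with the new $A$. A slide is therefore a polygonal path, which can be computed exactly.

\begin{algorithm}[t]
\caption{Variable metric descent with the interpolation-based projection}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of rounds $K$, condition number $\kappa$, parameter $\varepsilon\in(0,1]$.
\STATE $\Lambda:=d\ln(1+\kappa/\sqrt d)$;\quad $\beta:=1/(\sqrt K+\Lambda/\varepsilon)$;\quad $x:=0$;\quad $\St:=\emptyset$
\FOR{$k\in\{0,\dots,K-1\}$}
\STATE $x_k:=x$; query $h(x_k)$ and $a_k\in\partial h(x_k)$; $\eta_k:=\eta_{x_k}$
\STATE Output $y_k=g(x_k)$ and receive $s_k\in\partial f_k(y_k)$
\IF{$\eta_k<1$}
\STATE \emph{Constraint phase:} slide against $a_k$ until the elapsed time $t$ satisfies $t=2$ or $t\,a_k^T(x_k-x)=4\varepsilon$
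\STATE $t_k:=t$;\quad $z_k:=a_k^T(x_k-x)$;\quad $W_k:=t_kz_k$
\STATE If $W_k>\varepsilon^2\beta/4$, store $k$ in $\St$ with weight $w_k:=\varepsilon t_k/(4z_k)$
\ENDIF
\STATE \emph{Objective phase:} slide against $\eta_ks_k$ for one unit of time
\ENDFOR
\STATE \textbf{return} $\frac1K\sum_{k=0}^{K-1}y_k$
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg} alternates a slide against the constraint gradient with a slide against the objective gradient. We call $W_k$ the \emph{work} of round $k$. By Prop.~\ref{prop:transfer}(i), interpolating costs at most $1-\eta_k$, which never exceeds $1$ however large the violation is. For this reason the constraint phase may stop once its work reaches the constant $4\varepsilon$.

\section{Convergence analysis}
\label{sec:conv}
The analysis rests on two facts: a cut that expires pays for its own round, and the cuts that do not expire have little total work. We use the following assumptions, with $L,H,R>0$.

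\begin{enumerate}[leftmargin=1cm, label=\textbf{A\arabic*.}, ref=A\arabic*]
\item Each $f_k$ is convex, and its subgradients at points of $\Cset$ have norm at most $L$.\label{ass:f}
\item $h$ is convex and $H$-Lipschitz on $\RR^d$.\label{ass:h}
\item The given point $x_0$ satisfies $h(x_0)<0$.\label{ass:x0}
\item The comparison point $u$ belongs to $\Cset$, and $\norm{u-x_0}\le R$.\label{ass:u}
\end{enumerate}

Let $\kappa=HR/|h(x_0)|$. Changing the variable to $(x-x_0)/R$, and dividing $f_k$ by $RL$ and $h$ by $|h(x_0)|$, brings us to the units of Sec.~\ref{sec:alg}. All proofs are written in these units. By Prop.~\ref{prop:transfer}(i), the data seen by Alg.~\ref{alg} then satisfy, in every round,
\begin{equation}
\begin{gathered}
\norm u\le1,\qquad\norm{s_k}\le1,\qquad 0\le\eta_k\le1,\\
\eta_k<1\ \Longrightarrow\ \norm{a_k}\le\kappa\ \text{ and }\ r_k:=a_k^T(x_k-u)\ge1-\eta_k .
\end{gathered}
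\label{eq:data}
\end{equation}
The three lemmas below use nothing else about $(\eta_k,s_k,a_k)$. When $\eta_k<1$, \eqref{eq:data} forces $a_k\ne0$, so that $0<t_k\le2$, $z_k>0$ and $W_k\le4\varepsilon$. When $\eta_k=1$ we set $t_k=W_k=r_k=0$.

We follow the potential $\Phi=\frac12(x-u)^TA(x-u)$. It jumps when a cut is stored or removed. Between jumps, during a slide against $v$,
\begin{equation}
\dot\Phi=-v^T(x-u).
\label{eq:flow}
\end{equation}
For the analysis, the cuts still stored after the last round are removed without moving $x$. We call them \emph{survivors}. Let $\Delta_k$ be the continuous variation of $\Phi$ during the constraint phase of round $k$ plus, if $k$ is stored, the two jumps caused by its storage and by its later removal.

\begin{lemma}
\label{lem:cut}
Under \eqref{eq:data}, $\Delta_k\le-\frac12t_kr_k+\theta_kW_k$, where
\[
\theta_k=\begin{cases}
1/2&\text{if $k$ is never stored},\\
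-1/(2\varepsilon)&\text{if $k$ expires},\\
5/8&\text{if $k$ is a survivor}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Both sides vanish if $\eta_k=1$. Otherwise, let $z(t)=a_k^T(x_k-x(t))$ during the constraint phase. Within a slide $A$ can only decrease, so $\dot z=a_k^TA^{-1}a_k$ is nondecreasing and $z$ is convex, with $z(0)=0$. By Eq.~\eqref{eq:flow}, the continuous variation of $\Phi$ is
\begin{equation}
-t_kr_k+\int_0^{t_k}z(t)\,dt\le-t_kr_k+\frac{W_k}2 .
\label{eq:push}
\end{equation}
As $r_k\ge0$, this settles the first case.

Suppose now that $k$ is stored, and let $e_k$ be the value of $a_k^T(x_k-x)$ when it is removed. This quantity starts at $z_k$ and varies continuously. Hence $e_k\le(1+2/\varepsilon)z_k$ by Eq.~\eqref{eq:expire}, with equality if $k$ expires. The two jumps add up to
\[
\frac{w_k}2\big((r_k-z_k)^2-(r_k-e_k)^2\big)
=w_k(e_k-z_k)r_k+\frac{w_k}2(z_k^2-e_k^2)
\le\frac{t_kr_k}2+\frac{\varepsilon W_k}8\Big(1-\frac{e_k^2}{z_k^2}\Big).
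\]
The last term is always at most $W_k/8$, and it equals $-W_k/2-W_k/(2\varepsilon)$ if $k$ expires. Adding Inq.~\eqref{eq:push} gives the two remaining cases.
\end{proof}

The second lemma controls the cuts that are stored simultaneously, and in particular the survivors.

\begin{lemma}
\label{lem:store}
Under \eqref{eq:data}, at any moment of the run,
\[
\sum_{i\in\St}W_i\le40\,d\ln\Big(1+\frac{\beta\kappa^2}\varepsilon\Big)
\qquad\text{and}\qquad
|\St|\le\frac{10\,d}\varepsilon\ln\Big(1+\frac{40\kappa^2}{\varepsilon^2}\Big).
\]
\end{lemma}

\begin{proof}
For $i\in\St$, let $G_i=I/\beta+\sum_{j\in\St,\,j<i}w_ja_ja_j^T$ and $\sigma_i=a_i^TG_i^{-1}a_i$. Removal is permanent, so every cut appearing in $G_i$ was present throughout the constraint phase of round $i$. Thus $A\succeq G_i$ during that phase, and $z_i\le t_i\sigma_i$. Since $t_i\le2$, we deduce
\[
X_i:=w_i\sigma_i\ge\frac\varepsilon4,\qquad
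Y_i:=\frac{\sigma_i}\varepsilon\ge\frac{W_i}{\varepsilon t_i^2}\ge\frac{W_i}{4\varepsilon}.
\]
Put $c=\kappa^2/\varepsilon$ and $P(G)=\ln\det(G+cI)-\ln\det G\ge0$. For any $G\succ0$ and $a\neq0$ we have $1/(a^TG^{-1}a)=\min\{q^TGq: a^Tq=1\}$. Therefore $\sigma_i'=a_i^T(G_i+cI)^{-1}a_i$ satisfies
\[
\frac1{\sigma_i'}\ge\frac1{\sigma_i}+\frac c{\norm{a_i}^2}\ge\frac{1+Y_i}{\sigma_i}.
\]
The matrix determinant lemma and the inequality $\ln t\ge1-1/t$ now give
\begin{align*}
P(G_i)-P(G_i+w_ia_ia_i^T)&=\ln\frac{1+w_i\sigma_i}{1+w_i\sigma_i'}
\ge\ln\frac{(1+X_i)(1+Y_i)}{1+X_i+Y_i}\\
&\ge\frac{X_i}{1+X_i}\cdot\frac{Y_i}{1+Y_i}
\ge\frac\varepsilon5\cdot\frac{W_i}{8\varepsilon}=\frac{W_i}{40},
\end{align*}
where the last inequality uses $\varepsilon\le1$ and $W_i\le4\varepsilon$. Summed over $i\in\St$, the left-hand side telescopes to at most $P(I/\beta)=d\ln(1+\beta c)$. This is the first claim.

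For the second, let $N=|\St|$. A stored cut has $w_i=\varepsilon t_i^2/(4W_i)\le4/(\varepsilon\beta)$. Bounding the determinant through the trace,
\[
(1+\varepsilon/4)^N\le\prod_{i\in\St}(1+X_i)=\det(\beta A)\le\Big(1+\frac{4N\kappa^2}{\varepsilon d}\Big)^d .
\]
As $\ln(1+\varepsilon/4)\ge\varepsilon/5$, the number $\nu=\varepsilon N/(5d)$ satisfies
$\nu\le\ln(1+20\nu\kappa^2/\varepsilon^2)\le\nu/2+\ln(1+40\kappa^2/\varepsilon^2)$,
and the claim follows.
\end{proof}

We can now account for the objective phases and for the cost of interpolating.

\begin{lemma}
\label{lem:sum}
Under \eqref{eq:data}, the iterates of Alg.~\ref{alg} satisfy
\[
\Sigma:=\sum_{k=0}^{K-1}\big(\eta_ks_k^T(x_k-u)+1-\eta_k\big)\le(1+\varepsilon)\sqrt K+\frac{91}\varepsilon\,d\ln\Big(1+\frac\kappa{\sqrt d}\Big).
\]
\end{lemma}

\begin{proof}
Let $x_k'$ be the point where the objective phase of round $k$ starts. Since $A^{-1}\preceq\beta I$, during the constraint phase we have $\norm{\dot x}^2\le\beta\,a_k^TA^{-1}a_k=\beta\dot z$. By Cauchy--Schwarz, $\norm{x_k-x_k'}\le\sqrt{\beta W_k}$. Similarly, $\eta_ks_k^T(x_k'-x(t))\le\beta t$ at time $t$ of the objective phase. By Eq.~\eqref{eq:flow}, the continuous variation $\Delta_k'$ of $\Phi$ during this phase obeys
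\[
\Delta_k'\le-\eta_ks_k^T(x_k-u)+\sqrt{\beta W_k}+\beta/2 .
\]
Every change of $\Phi$ is counted exactly once in $\sum_k(\Delta_k+\Delta_k')$. As $\Phi$ is initially at most $1/(2\beta)$ and is never negative, this sum is at least $-1/(2\beta)$. Moreover,
\[
1-\eta_k\le\frac{t_kr_k}2+\frac{W_k}{4\varepsilon}.
\]
Indeed, when $\eta_k<1$, either $t_k=2$ and the first term is at least $1-\eta_k$ by \eqref{eq:data}, or $W_k=4\varepsilon$ and the second term equals $1$. Combining these facts with Lem.~\ref{lem:cut},
\[
\Sigma\le\frac1{2\beta}+\frac{\beta K}2+\sum_{k=0}^{K-1}E_k,
\qquad E_k=\Big(\theta_k+\frac1{4\varepsilon}\Big)W_k+\sqrt{\beta W_k}.
\]
If $k$ is never stored, then $W_k\le\varepsilon^2\beta/4$ and $E_k\le(\frac18+\frac1{16}+\frac12)\varepsilon\beta\le\varepsilon\beta$. For stored cuts we use $\sqrt{\beta W_k}\le\varepsilon\beta+W_k/(4\varepsilon)$. This gives $E_k\le\varepsilon\beta$ if $k$ expires, and $E_k\le\varepsilon\beta+9W_k/(8\varepsilon)$ if $k$ is a survivor. Applying Lem.~\ref{lem:store} to the survivors,
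\begin{equation}
\Sigma\le\frac1{2\beta}+\Big(\frac12+\varepsilon\Big)\beta K+\frac{45\,d}\varepsilon\ln\Big(1+\frac{\beta\kappa^2}\varepsilon\Big).
\label{eq:anybeta}
\end{equation}
With $1/\beta=\sqrt K+\Lambda/\varepsilon$, the first two terms total at most $(1+\varepsilon)\sqrt K+\Lambda/(2\varepsilon)$. For the third, put $b=\kappa/\sqrt d$. Since $\ln(1+b)\ge b/(1+b)$,
\[
1+\frac{\beta\kappa^2}\varepsilon\le1+\frac{\kappa^2}\Lambda=1+\frac{b^2}{\ln(1+b)}\le(1+b)^2,
\]
so the third term is at most $90\Lambda/\varepsilon$.
\end{proof}

Our main result follows. It is stated in the original units.

\begin{theorem}
\label{thm:main}
Assume \ref{ass:f}--\ref{ass:u}, and let $\kappa=HR/|h(x_0)|$ and $K\ge1$.
\begin{enumerate}[label=(\roman*)]
\item The update in Eq.~\eqref{eq:simple} is a feasible method. It uses $\OO(d)$ arithmetic operations per round, and
\[
\Err_K(u)\le\frac{RL\max(1,\kappa)}{\sqrt K}.
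\]
\item For every $\varepsilon\in(0,1]$, Alg.~\ref{alg} is a feasible method. It uses $\OO\big(\varepsilon^{-1}d^2\ln(2+\kappa/\varepsilon)\big)$ arithmetic operations per round on average, and
\[
\Err_K(u)\le\frac{(1+\varepsilon)RL}{\sqrt K}+\frac{91\,RL\,d}{\varepsilon K}\ln\Big(1+\frac\kappa{\sqrt d}\Big).
\]
\end{enumerate}
In particular, if every $f_k$ equals a convex function $f$ with a minimizer $x^*$ over $\Cset$ such that $\norm{x^*-x_0}\le R$, the same bounds hold for $f\big(\frac1K\sum_kg(x_k)\big)-f(x^*)$.
\end{theorem}

\begin{proof}
Both methods output $y_k=g(x_k)\in\Cset$, and convexity gives $K\Err_K(u)\le\sum_ks_k^T(y_k-u)$.

For (i), let $\bar\kappa=\max(1,\kappa)$. We have $\norm{y_k}\le\norm{x_k}\le1$, so $\norm{v_k}\le\bar\kappa$ by Prop.~\ref{prop:transfer}(ii). The rescaling in Eq.~\eqref{eq:simple} is the Euclidean projection onto the unit ball, which contains $u$. Using Prop.~\ref{prop:transfer}(ii) again,
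\[
\norm{x_{k+1}-u}^2\le\norm{x_k-u}^2-2\alpha\,s_k^T(y_k-u)+\alpha^2\bar\kappa^2 .
\]
Summing over $k$ yields $K\Err_K(u)\le1/(2\alpha)+\alpha K\bar\kappa^2/2=\bar\kappa\sqrt K$.

For (ii), Prop.~\ref{prop:transfer}(i) gives $K\Err_K(u)\le\Sigma$, and Lem.~\ref{lem:sum} applies. As for the cost, each linear piece of the trajectory ends with the end of a phase or with an expiry, so there are at most $3K$ pieces. We maintain $A^{-1}$ by the Sherman--Morrison formula, at a cost of $\OO(d^2)$ for each of at most $2K$ changes. On a given piece, finding the direction takes $\OO(d^2)$ operations, finding the next expiry takes $\OO(d|\St|)$, and the stopping rule is a quadratic equation in $t$. The bound on $|\St|$ in Lem.~\ref{lem:store} concludes the proof.
\end{proof}

Part (i) is strictly smaller than the bound $RL(1+\kappa)/\sqrt K$ of \citep{akrour2020} for every $\kappa$, at the same order of cost per round. Part (ii) changes the nature of the dependence on the constraint. Once $\sqrt K\ge d\ln(1+\kappa/\sqrt d)$, it is within a universal constant of the rate of PGD. Letting $\varepsilon$ tend slowly to $0$, for instance $\varepsilon=K^{-1/4}$, gives $(1+o(1))RL/\sqrt K$ for fixed $d$ and $\kappa$, so that even the constant of PGD is matched. Inq.~\eqref{eq:anybeta} holds for every $\beta>0$, so one may also take $\beta=1/\sqrt K$ and run Alg.~\ref{alg} without knowing $H$.

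\subsection{Multiple constraints, separation oracles and fixed objectives}
\label{sec:ext}
Since $h$ need not be differentiable, several constraints are handled by taking their maximum, as in \citep{akrour2020}. Two further extensions follow from feeding other data to Lem.~\ref{lem:sum}. In both we take $\varepsilon=1$ and keep the normalized units.

Suppose first that $\Cset$ is any closed convex set containing the ball of radius $1/\kappa$ around $0$, known only through a separation oracle. This is the model of \citep{mhammedi2024}, and it covers constraints that are not Lipschitz. If $x_k\in\Cset$, set $\eta_k=1$. Otherwise the oracle returns a unit vector $n_k$ with $n_k^T(x_k-y)\ge0$ for all $y\in\Cset$, and we set $\eta_k=0$ and $a_k=\kappa\sqrt K\,n_k$. In both cases we output $y_k=\eta_kx_k\in\Cset$. Let $u'=(1-1/\sqrt K)u$. By convexity $u'+n_k/(\kappa\sqrt K)\in\Cset$, so $a_k^T(x_k-u')\ge1$. Hence \eqref{eq:data} holds for $u'$, with $\kappa\sqrt K$ in place of $\kappa$, and we run the algorithm with this parameter. Since $s_k^T(y_k-u')\le\eta_ks_k^T(x_k-u')+1-\eta_k$ and $f_k(u')-f_k(u)\le1/\sqrt K$, Lem.~\ref{lem:sum} gives
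\[
K\Err_K(u)\le3\sqrt K+91\,d\ln\big(1+\kappa\sqrt{K/d}\big)
\]
with one oracle call per round. The corresponding bound in \citep{mhammedi2024} is $\widetilde\OO(\sqrt{dK}+\kappa d)$.

Return now to \ref{ass:f}--\ref{ass:u}, and suppose that every $f_k$ equals $f$, that $u=x^*$ minimizes $f$ over $\Cset$, and that we only want one point of error at most $\delta$. Form $y_k=g(x_k)$ and $v_k$ as in Prop.~\ref{prop:transfer}. We have $-s_k^Ty_k\le f(0)-f(y_k)\le f(0)-f(x^*)\le1$, so $\norm{v_k}\le1+\kappa$. Run the two phases of Alg.~\ref{alg} with $(\eta_k,a_k,\kappa)$ replaced by $(0,\,v_k/\delta,\,(1+\kappa)/\delta)$. If every $y_k$ has error above $\delta$, then \eqref{eq:data} holds by Prop.~\ref{prop:transfer}(ii), and $\Sigma=K$. Using $2\sqrt K\le K/2+2$ in Lem.~\ref{lem:sum}, this forces
\[
K\le4+182\,d\ln\Big(1+\frac{1+\kappa}{\delta\sqrt d}\Big).
\]
For any larger $K$, the best projected point has error at most $\delta$. This is the familiar query count of cutting-plane methods \citep{vaidya1996}.

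\section{Optimality of the rates}
\label{sec:lower}
Always outputting $x_0$ gives $\Err_K(u)\le RL$. Choosing the best of this method and the two of Thm.~\ref{thm:main}, with $\varepsilon=1$, therefore guarantees $\Err_K(u)\le91\,RL\,\Psi/K$, where
\[
\Psi=\min\Big\{K,\ \ \max(1,\kappa)\sqrt K,\ \ \sqrt K+d\ln\big(1+\kappa/\sqrt d\big)\Big\}.
\]
We now show that $\Psi$ is the right order for every feasible method, whatever projection it uses and however much it computes. Methods may be randomized, provided their outputs are almost surely feasible on every instance.

\begin{theorem}
\label{thm:lower}
Let $d\ge2$, $K\ge1$ and $\kappa>0$. For every feasible method there are functions $h,f_0,\dots,f_{K-1}$, an oracle for $h$, and a point $u$ satisfying \ref{ass:f}--\ref{ass:u} such that
\[
\mathbb E\,\Err_K(u)\ge\frac{RL\,\Psi}{2100\,K}.
\]
\end{theorem}

The hard constraint is a conic version of the nested cubes of Nemirovski and Yudin \citep{nemirovski1983}. Randomized methods are handled by revealing random signs one at a time, in the manner of \citep{braun2017}.

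\begin{proof}
We use normalized units. Two finite families of instances are constructed below, and $V$ denotes the largest value of $K\,\mathbb E\,\Err_K(u)$ over them.

For the first family, take $h\equiv-1$ and let $f_k$ be the first coordinate multiplied by an independent uniform sign. If $S$ is the sum of the signs, the expected regret against the best $u$ in the unit ball is $\mathbb E|S|$. From $\mathbb ES^2=K$, $\mathbb ES^4\le3K^2$ and H\"older's inequality,
\begin{equation}
V\ge\sqrt{K/3}.
\label{eq:rad}
\end{equation}
This proves the theorem when $\kappa<4$, so assume $\kappa\ge4$.

\textbf{The second family.} Let $n=\min(d-1,K)$, $b=\kappa/\sqrt n$, $\mu=\min(1,b)$ and $m=\max(1,\lceil\log_9b\rceil)$. Note that $9^{1-m}b\ge\mu$ and $b\le9^m$. Write a point as $x=(\tau/2,\zeta)$ with $\tau\in\RR$ and $\zeta\in\RR^n$, ignoring any further coordinates. Draw $\xi_1,\dots,\xi_m$ independently and uniformly in $\{-1,1\}^n$. With $c_0=0$, define for $1\le j\le m$
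\[
\rho_j=\frac{3^{1-j}}{2\sqrt n},\qquad c_j=c_{j-1}+\rho_j\xi_j,\qquad
D_j=\norm{\zeta-\tau c_j}_\infty,\qquad
\varphi_j=3^{1-j}\Big(D_j-\frac{\tau\rho_j}2\Big),
\]
and set
\[
h(x)=\tau-1+\frac\kappa6\max(0,\varphi_1,\dots,\varphi_m),\qquad f_k(x)=-\tau/2\quad\text{for all }k.
\]
The function $h$ is a maximum of affine functions, and $h(0)=-1$. Since $\norm{c_j}_\infty+\rho_j/2\le3/(4\sqrt n)$, each $\varphi_j$ is $3$-Lipschitz in $x$. Hence $h$ has Lipschitz constant at most $2+\kappa/2\le\kappa$. The point $u=(1/2,c_m)$ has $\norm u^2\le1/4+9/16<1$, and it is feasible because $\norm{c_m-c_j}_\infty\le\rho_j/2$. It is also optimal, as all feasible points have $\tau\le1$. Every round thus has nonnegative error.

We will use the following implication, for $j<m$:
\begin{equation}
D_j\ge|\tau|\rho_j\quad\Longrightarrow\quad D_{j+1}\ge|\tau|\rho_{j+1}\ \text{ and }\ \varphi_{j+1}\le\varphi_j .
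\label{eq:mask}
\end{equation}
Indeed, $|D_{j+1}-D_j|\le|\tau|\rho_j/3$. This gives the first conclusion, and also
$3^j\varphi_{j+1}\le D_j+\frac12|\tau|\rho_j\le3D_j-\frac32|\tau|\rho_j\le3^j\varphi_j$.

\textbf{The oracle.} All $nm$ signs start hidden. On a query $(\tau/2,\zeta)$, let $j$ be the first level that has a hidden sign. Among the hidden coordinates of $\xi_j$, reveal the first one, $i$, that maximizes $|\zeta_i-\tau c_{j-1,i}|$. Stop if
\[
|\zeta_i-\tau c_{j,i}|=|\zeta_i-\tau c_{j-1,i}|+|\tau|\rho_j,
\]
and otherwise repeat, as long as hidden signs remain. When this equality holds, $D_j$ is attained at a revealed coordinate and is at least $|\tau|\rho_j$. By \eqref{eq:mask}, no later level exceeds $\varphi_j$. In all cases, $h(x)$ is therefore attained by an affine piece that involves only revealed signs. The oracle returns the value and gradient of the first such piece.

The answers depend only on revealed signs, so the hidden ones remain uniform. Each revealed sign ends the current query with conditional probability at least $1/2$, so a query reveals at most two signs in expectation.

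\textbf{The error.} Let $N=\min(K,\lfloor nm/4\rfloor)$. By Markov's inequality, with probability at least $1/2$ some sign is still hidden after $N$ rounds, and then some sign of $\xi_m$ is hidden. For a fixed random seed of the method, flipping this sign leaves the first $N$ rounds unchanged. The family being finite, almost every seed gives feasible outputs on all its members. Each of $y_0,\dots,y_{N-1}$ is thus feasible for both values of the sign.

Consider one of these outputs, with $\tau\ge0$. For one of the two values of the sign we have $D_m\ge\tau\rho_m$, whence
\[
0\ge\tau-1+\frac\kappa6\,3^{1-m}\,\frac{\tau\rho_m}2=\tau\Big(1+\frac{9^{1-m}b}{24}\Big)-1\ge\tau\Big(1+\frac\mu{24}\Big)-1 .
\]
So $\tau\le1-\mu/25$, which also holds if $\tau<0$, and the error of that round is at least $\mu/50$. It follows that $V\ge\mu N/100$. Writing $M=\mu\min(K,nm)$ and using $N\ge\min(K,nm)/4-1$, we get $M\le400V+4$.

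It remains to check that $\Psi\le\sqrt K+5M$. If $b\le1$, then $m=1$ and $M=\kappa\sqrt n$. Either $n=K$ and $\Psi\le M$, or $n=d-1\ge d/2$ and $d\ln(1+\kappa/\sqrt d)\le\kappa\sqrt d\le\sqrt2M$. If $b>1$, then either $M=K\ge\Psi$, or $M=nm<K$. In the latter case $n=d-1$ and $d\ln(1+\kappa/\sqrt d)\le2n\ln(1+9^m)\le5M$. With Inq.~\eqref{eq:rad}, we conclude that
\[
\Psi\le\sqrt K+2000V+20\le(21\sqrt3+2000)V\le2100V.\qedhere
\]
\end{proof}

The second family has a fixed linear objective. The term $d\ln(1+\kappa/\sqrt d)$ is therefore the price of discovering the constraint, and does not come from allowing the objectives to change.

\section{Conclusion}
We determined, up to a universal constant, the best average error of a method that must stay feasible while querying a convex constraint once per step. The interpolation-based projection suffices to attain it, for arbitrary Lipschitz convex objectives. Over a long horizon it matches the rate of Euclidean projections, and the conditioning of the constraint affects only a lower order term. Our results are theoretical and assume exact arithmetic, and we made no attempt to optimize the constants of Thm.~\ref{thm:main}(ii) and Thm.~\ref{thm:lower}. It remains open whether the optimal rate can be reached with memory linear in $d$, which would matter for the widest network layers.

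\end{document}
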